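# Learning Discrete Dynamical Systems under State-Dependent Noise: A Cubic Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold dynamical systems on $n$ vertices can be learned when each observed state is flipped with probability at most $(1-\gamma)/2$. A recent study shows that such noise multiplies the noise-free sample bound by only $O(\gamma^{-2})$. We determine how far this quadratic law extends when flips are independent across vertices.

Suppose side information restricts the thresholds to a class that is learnable from $d/\epsilon$ noise-free samples. With one unknown flip rate per vertex, $\tilde O(d/(\epsilon\gamma^2))$ noisy samples suffice. With separate unknown false-positive and false-negative rates, the worst case becomes $\tilde\Theta(d/(\epsilon\gamma^3))$, for small $\gamma,\epsilon$ and $n\ge d\gamma^{-8}$. The lower bound holds on a forest of stars and is obtained by only *lowering* flip rates.

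We also treat arbitrary classes of systems with configuration-dependent rates. Let $N=\min\{n,\gamma^{-2}\}$. For small $\gamma\ge1/n$ and $d\le 2^{n/2}$, the worst-case overhead over the quadratic law is $\tilde\Theta(\sqrt N)$. If the margins $1-2\eta$ of the flip rates $\eta$ vary by at most a fixed factor $K>1$, it is $\tilde\Theta\big(\exp\sqrt{2\ln\frac{K+1}{2}\ln N}\big)$. The lower bounds hold for all learners. The matching learners are improper and are not computationally efficient.

## 1 Introduction

**Background and motivation.** In a discrete dynamical system, the vertices of a network update their states according to local interaction functions. Adiga et al. (2019) studied PAC learning of these functions from observed transitions. Anonymous (n.d.), henceforth *the source paper*, introduced a noisy version in which vertex $v$ is misreported with an unknown probability $\eta_v\le(1-\gamma)/2$. It proves that $O(n\log(n/\delta)/(\epsilon\gamma^2))$ samples suffice for threshold systems. Hence noise costs a factor $\gamma^{-2}$, as in binary classification, even though nearly every observed successor contains an error.

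The source paper asks whether additional information about the system improves this bound, and what happens under other noise models. There is a natural guess for both questions. Side information should replace $n$ by the noise-free complexity of the remaining class. The factor $\gamma^{-2}$ should survive as long as no flip rate exceeds $(1-\gamma)/2$, since the majority votes in its analysis need nothing more.

**Problem description.** A learner knows a class of systems whose noise-free complexity is at most $d$ (Section 2.2). From noisy transitions, it must predict the entire successor of a fresh configuration with error probability at most $\epsilon$. We ask for the worst-case number of samples, with particular attention to high noise, that is, small $\gamma$.

**Challenges.** A single clean successor can reveal $n$ bits about the target, whereas a noisy one reveals $O(\gamma^2n)$ bits. A small set of configurations on which the learner remains ignorant is harmless in itself. However, if those configurations are observed with *less* noise, they can outweigh a much larger set and conceal the behavior of the system there. The larger set can then conceal a still larger one. The difficulty is to find exactly where this amplification stops.

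**Our contributions.** Put
$$N=\min\{n,\gamma^{-2}\},\qquad \kappa=\frac{K+1}{2},\qquad \Phi_K(N)=\exp\sqrt{2\ln\kappa\,\ln N}.$$
The lower bounds below assume $\epsilon\le1/16$, $\delta\le1/3$, and $\gamma$ below a constant, which may depend on $K$. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(2nd/(\epsilon\delta\gamma))$.

- **Threshold systems.** With one rate per vertex, the guess is correct up to logarithms for any side information. With two rates per vertex it fails. The worst case is $\tilde\Theta(d/(\epsilon\gamma^3))$ when $n\ge d\gamma^{-8}$ (Theorem 4.4).
- **General systems.** For $\gamma\ge1/n$ and $d\le2^{n/2}$, the worst case under arbitrary configuration-dependent rates is $\tilde\Theta(d\sqrt N/(\epsilon\gamma^2))$ (Theorems 3.2 and 4.2).
- **Nearly constant rates.** In the same range, suppose all margins lie in $[\gamma,K\gamma]$ for a fixed $K>1$. The worst case is then $\tilde\Theta(d\,\Phi_K(N)/(\epsilon\gamma^2))$ (Theorems 3.2 and 4.3). Thus even a one percent variation costs more than any power of $\ln N$, and the constant in the exponent is exact.

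**Related work.** In binary classification, random classification noise (Angluin & Laird, 1988) requires a factor $\gamma^{-2}$ (Aslam & Decatur, 1996). Up to logarithms, this factor also suffices for input-dependent rates (Massart & Nédélec, 2006). Xie & Huang (2021) study two-rate noise for multi-label prediction with other losses. The closest separation we know is by Hanashiro et al. (2026), who show that Massart noise is statistically harder than random noise when one must compete with the unknown Bayes errors of many distributions. Our separation uses one distribution and one objective. Moitra et al. (2016) show that seemingly helpful changes can hurt in community detection. We know of no earlier superquadratic lower bound for the present problem.

Several tools are borrowed. Labels that name a hidden set appear in Daniely et al. (2015) and Daniely & Shalev-Shwartz (2014). We hide such sets by soft covering (Wyner, 1975; Han & Verdú, 1993). Our covers come from the compression scheme of David et al. (2016), in the manner of Cohen et al. (2025). We also use chaining (Dudley, 1967), pairwise tournaments and Assouad's method (see Devroye & Lugosi, 2001), and the filtering idea from robust estimation (Diakonikolas et al., 2016).

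## 2 Preliminaries

### 2.1 Discrete dynamical systems

We write states as $+1$ (active) and $-1$ (inactive). A *configuration* is a vector $x\in\{\pm1\}^n$. A *system*, or *predictor*, is a map $h$ from configurations to configurations. A class $\mathcal H$ is any set of systems, as in the general model of Section 3 of the source paper. We write $\operatorname{dist}$ for Hamming distance.

In a *threshold system* on a known graph, vertex $v$ becomes active exactly when at least $\tau_v\in\{0,\dots,\deg_v+1\}$ of its neighbors are active. *Side information* is a known set of admissible threshold vectors.

### 2.2 Learning under noise

Let $h^*\in\mathcal H$ be the target. A sample is a pair $(x,y)$, where $x$ is drawn from an unknown distribution $\mathcal D$. Given $x$, the entries of $y$ are independent, and $y_v\ne h^*(x)_v$ with unknown probability $\eta_v(x)$. The *margin* $1-2\eta_v(x)$ is always at least a known $\gamma>0$. We distinguish four models.

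1. **Vertex noise:** the rate depends only on $v$. This is the source paper's model.
2. **Two-rate noise:** the rate depends only on $v$ and $h^*(x)_v$.
3. **$K$-bounded noise:** all margins lie in $[\gamma,K\gamma]$, where $K\ge1$ is known.
4. **Massart noise:** there is no further restriction.

The error of a predictor $f$ is $\mathcal D\{x:f(x)\ne h^*(x)\}$. An $(\epsilon,\delta)$-learner has error at most $\epsilon$ with probability at least $1-\delta$, for every target, distribution and admissible noise. Its output need not belong to $\mathcal H$.

**Noise-free complexity.** For an integer $d\ge1$, a class has *noise-free complexity at most $d$* if some deterministic learner has expected error at most $d/(s+1)$ from $s$ clean samples, for all $s\ge1$, targets and distributions.

**Remark 1.** Pabbaraju (2026) proved that one-inclusion density is at most the DS dimension. Consequently, every class of DS dimension at most $d$ satisfies this definition. Our proofs do not use this fact.

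## 3 Lower Bounds Based on Nested Masking

**A simplified construction.** Under a null system, one vertex always becomes active and is observed with mean $\gamma$. Under the alternative, it becomes active only on a set $A$ of configurations of density $p$. It is observed with mean $-\gamma$ outside $A$ and mean about $2\gamma/p$ on $A$, so that its average is still $\gamma$.

Another $r$ vertices spell out the name of $A$, but only on $A$. A noise-free learner therefore either reads the name or can afford to ignore $A$. In contrast, $m$ noisy samples carry about $m\gamma^2(1/p+pr)$ bits about a name of $\Theta(r)$ bits. With $p=r^{-1/2}$, the set stays hidden until $m\approx\sqrt r/\gamma^2$.

Under $K$-bounded noise we cannot take $p$ much below $1/\kappa$. We then mask the name itself with a smaller set, and repeat.

### 3.1 The masking tree

Fix integers $\ell,m\ge1$, reals $p\in(0,1)$, $\theta\in(0,1/2]$ and $\mu\in[1,2]$, and integers $r_0=1$ and $r_i\ge2r_{i-1}$ for $1\le i\le\ell$. Put
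$$a=\mu+1,\qquad b=\frac{\theta a}{1-\theta},\qquad t=\frac{1-p}{p},\qquad M_i=\lfloor e^{\theta r_i/8}\rfloor .$$
Let $X$ be a set of $100m^2$ inputs. Outputs consist of blocks $0,\dots,\ell$, where block $i$ has $r_i$ entries.

Take a rooted tree of depth $\ell$ in which each node of depth $i-1$ has $M_i$ children. Each node $u$ of depth $i$ carries a set $A_u\subseteq X$ and a word $\zeta_u(x)\in\{a,-b\}^{r_i}$ for every $x\in X$. The root carries $X$ and the words $(a)$. At the other nodes, we make the following independent choices:

- $A_u$ retains each point of its parent's set with probability $p$.
- Each letter equals $a$ with probability $\theta$, and $-b$ otherwise. Thus letters have mean zero.

**Systems and noise.** Let $u_0,\dots,u_j=u$ be the path from the root to $u$. The *depth* $i(x)$ of $x$ is the largest $i\le j$ with $x\in A_{u_i}$. Define the *offsets* of block $i$ at $x$ by
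$$w=\begin{cases}-t\,\zeta_{u_i}(x)& i<i(x),\\ \zeta_{u_i}(x)& i=i(x),\\ 0& i>i(x).\end{cases}$$
Under the system $h_u$, an entry with offset $w$ has true state $\operatorname{sign}(\mu-w)$ and is observed with mean $\gamma(\mu-w)$. A letter $a$ in block $i(x)$ therefore gives state $-1$ and mean $-\gamma$. The *null system* has all offsets zero.

The tree is *decodable* if, for every $x$ and $i\ge1$, the words $\zeta_u(x)$ at depth $i$ are distinct and each contains the letter $a$.

For $i<\ell$, set $s_i=27\gamma^2r_i/p^2$ and $\chi_i=s_i^2$. Set $s_\ell=\chi_\ell=27\gamma^2r_\ell$.

**Lemma 3.1.** *Assume the following.*

- *(C1) Every possible offset $w$, other than a letter $a$ in block $i(x)$, satisfies $\gamma\le\gamma(\mu-w)\le1/2$.*
- *(C2) $s_i\le1$ for $0\le i\le\ell$.*
- *(C3) $32\,mp^i(s_{i-1}+\chi_i)\le\theta r_i$ for $1\le i\le\ell$.*
- *(C4) $\theta r_1\ge32\ln(100\ell m)$.*

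*Then there is a decodable tree with the following property. For $m$ noisy samples with uniform inputs from $X$, the law under the null system and the law under $h_u$ for a uniformly random leaf $u$ are within total variation distance $1/10$.*

### 3.2 Sample complexity

Taking $d$ independent copies of the construction gives our lower bounds. Full proofs are in Appendix A.1.

**Theorem 3.2.** *There are constants $c,\gamma_0>0$ such that the following holds for $1/n\le\gamma\le\gamma_0$, $1\le d\le2^{n/2}$ and $\epsilon\le1/16$. In each case below, some class of noise-free complexity at most $d$ forces every $(\epsilon,1/3)$-learner to use at least the stated number of samples.*

1. *Under Massart noise: $\;c\,\dfrac{d\sqrt N}{\epsilon\gamma^2}$.*
2. *Under $K$-bounded noise with fixed $K>1$: $\;c\,\dfrac{d\,\Phi_K(N)}{\epsilon\gamma^2\sqrt{\ln N}}$. Here $c$ and $\gamma_0$ depend on $K$.*

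*If $n\ge d\gamma^{-8}$, both classes can be taken to consist of threshold systems on a known forest of stars. The hard noise is then two-rate noise in which all false-positive rates equal $(1-\gamma)/2$.*

## 4 Learning across Hamming Scales

Our learners use batches of $q$ samples $(x_j,y_j)$. Put
$$k=3d\lceil18\ln(2q)\rceil,\qquad L=C_0\ln(2nq/\delta),\qquad \rho=\min\{n,4L/\gamma^2\},$$
where $C_0$ is a large constant. We assume $q\ge2k$.

**Local covers.** Given a sequence of $k$ labeled configurations, split it into groups of $3d$, run the noise-free learner on each group, and take the plurality vote of the resulting predictors. For a predictor $g$ and $r\ge0$, let $\mathcal F_r(g)$ consist of one fixed default predictor and all votes obtained from sequences $(x_{j_i},z_i)_{i\le k}$ with $\operatorname{dist}(z_i,g(x_{j_i}))\le r$.

**Lemma 4.1.**

*(a) $|\mathcal F_r(g)|\le\exp(kL\max\{r,1\})$.*

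*(b) For every $h\in\mathcal H$, some $f\in\mathcal F_r(g)\cap\mathcal F_0(h)$ agrees with $h$ at every $x_j$ with $\operatorname{dist}(h(x_j),g(x_j))\le r$.*

*(c) Fix a set $G$ of configurations. With probability at least $1-e^{-L}$, every $f\in\mathcal F_0(h^*)$ satisfies $\mathcal D(G\cap\{f\ne h^*\})=O((e_f+kL)/q)$. Here $e_f$ counts the $j$ with $x_j\in G$ and $f(x_j)\ne h^*(x_j)$.*

### 4.1 The algorithm for Massart noise

For predictors $h,h'$, let $V_j$ be the set of vertices at which $h(x_j)$ and $h'(x_j)$ differ. When $V_j\ne\emptyset$, let $v_j$ be its first element. Define
$$\lambda_j(h,h')=|V_j|,\qquad Z_j(h,h')=\sum_{v\in V_j}y_{j,v}h(x_j)_v,\qquad T(h,h')=\sum_{j:V_j\neq\emptyset}y_{j,v_j}h(x_j)_{v_j}.$$
Both $Z_j$ and $T$ are antisymmetric in $h,h'$. Sample $j$ is *far* for the pair if $\lambda_j>\rho$, and *near* otherwise.

**Algorithm 1 (Sieve).** The thresholds $B_1,B_2,B_3$ are specified in Appendix A.3.

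1. Let $\mathcal H_1$ contain each $h\in\mathcal H$ that, against every $h'\in\mathcal H$, has at most $B_1$ far samples with $Z_j(h,h')\le0$.
2. Let $\mathcal H_2$ contain each $h\in\mathcal H_1$ such that $\sum_{\rm near}Z_j(h,h')>0$ for every $h'\in\mathcal H_1$ with $\sum_{\rm near}\lambda_j(h,h')>B_2$.
3. Choose $\hat h\in\mathcal H_2$ with $T(\hat h,h')\ge-B_3$ for all $h'\in\mathcal H_2$, and form $\mathcal F_0(\hat h)$.
4. Repeat Steps 1–3 on a second batch to obtain $\hat h'$. Return the member of the first batch's $\mathcal F_0(\hat h)$ that disagrees least often with $\hat h'$ on the second batch.

In both algorithms, the output is arbitrary if a required choice does not exist.

**Theorem 4.2.** *For every class of noise-free complexity at most $d$, Sieve is an $(\epsilon,\delta)$-learner under Massart noise with $\tilde O\big(d\sqrt N/(\epsilon\gamma^2)\big)$ samples.*

### 4.2 The algorithm for $K$-bounded noise

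Let $D_s(f,f')=\{x:\operatorname{dist}(f(x),f'(x))>s\}$. When $f(x)\ne f'(x)$, the *score* of $f$ against $f'$ on $(x,y)$ is the average of $y_vf(x)_v/\gamma$ over the vertices where the two differ.

For a set $S\subseteq D_0(f,f')$, let $\hat P(S)$ be the fraction of a batch that falls in $S$. Let $\hat I(S,f,f')$ be the sum of the scores of those samples, divided by $q$. For constants $c,C,C_1$ depending on $K$, set
$$\omega=c/L,\qquad \alpha_0=\frac{CkL^5}{q\gamma^2},\qquad \alpha_i=(\kappa+C_1\omega)^i\alpha_0 .$$

**Algorithm 2 (Shrink).** Run Step 1 of Sieve and choose $\hat h\in\mathcal H_1$. Start with $r=\rho$, $\mathcal F=\mathcal F_\rho(\hat h)$ and $U=\{\pm1\}^n$. In stage $i=0,1,\dots$, put $r'=r/(2\kappa^i)$ and do the following.

1. **Select.** Using a fresh batch, choose $g\in\mathcal F$ such that $\hat I(U\cap D_{\omega r'}(g,f),g,f)\ge-(K+2)\alpha_i$ for all $f\in\mathcal F$.
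2. **Filter.** Using a fresh batch, look for $f\in\mathcal F$ such that $S=U\cap D_{r'}(g,f)$ satisfies
$$\hat P(S)-\hat I(S,g,f)>(2K+8)\,\omega\,(\hat P(S)+\alpha_i).$$
If one exists, remove $S$ from $U$ and repeat this step.
3. **Rebuild.** If $r'<1$, return $g$. Otherwise form $\mathcal F=\mathcal F_{r'}(g)$ on a fresh batch and set $r=r'$.

**Intuition of the proof.** Filtering discards regions where the observed signal is too weak for $g$ to be correct. What remains can be masked only in the ratio used in Section 3. Stage $i$ therefore multiplies the undetected error by about $\kappa$ and divides the radius by at least $\kappa^i$. The process ends after $\ell$ stages with $\kappa^{\ell^2/2}\lesssim N$, which gives $\kappa^\ell\lesssim\Phi_K(N)$.

**Theorem 4.3.** *For every $K\ge1$ and every class of noise-free complexity at most $d$, Shrink is an $(\epsilon,\delta)$-learner under $K$-bounded noise with $\tilde O\big(d\,\Phi_K(N)/(\epsilon\gamma^2)\big)$ samples. The hidden constant depends only on an upper bound on $K$.*

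### 4.3 Tightness for threshold systems

**Theorem 4.4.** *Consider threshold systems on a known graph, with side information that leaves a class of noise-free complexity at most $d$.*

1. *Under vertex noise, $\tilde O(d/(\epsilon\gamma^2))$ samples suffice.*
2. *Under two-rate noise, $\tilde O(d/(\epsilon\gamma^3))$ samples suffice. For $\gamma\le\gamma_0$, $n\ge d\gamma^{-8}$, $\epsilon\le1/16$ and $\delta\le1/3$, some such class requires $\Omega(d/(\epsilon\gamma^3))$ samples.*

**Remark 2.** By part 1, the hard class obeys the quadratic law when every flip rate equals $(1-\gamma)/2$. It becomes hard once some false-negative rates may be reduced by unknown amounts. This is consistent with the source paper's bound, which scales with $n$ rather than $d$. Up to logarithms, that bound can be improved by replacing $n$ with $d$ under one rate per vertex, but not under two.

## 5 Future Work

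Our learners search over exponentially large sets. It is open which forms of side information allow the same bounds in polynomial time. The logarithmic factors and the size requirement $n\ge d\gamma^{-8}$ have not been optimized. Finally, our hard classes couple the thresholds of different vertices. We do not know whether superquadratic costs can occur when side information constrains each vertex separately.

## A Appendix

### A.1 Proofs for Section 3

**Detailed proof of Lemma 3.1.**

*Decodability.* Two words at depth $i\ge 1$ coincide with probability $(\theta^2+(1-\theta)^2)^{r_i}\le(1-\theta)^{r_i}\le e^{-\theta r_i}$. A word lacks the letter $a$ with probability at most $e^{-\theta r_i}$ as well. Since $r_1+\dots+r_i\le2r_i$, there are at most $e^{\theta r_i/4}$ nodes at depth $i$. By (C4), the tree fails to be decodable with probability at most $|X|\,\ell\,e^{-\theta r_1/2}<1/100$.

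*Hybrids.* Fix distinct inputs $x_1,\dots,x_m$. Define a law $P_i$ on their observations as follows. Choose a uniform node of depth $i$ in the tree, extend its path to depth $\ell$ with freshly drawn sets and words, and generate observations from that path. Then $P_\ell$ is the law under a random leaf.

Call a block *neutral* if its entries are independent with mean $\gamma\mu$. Conditional on all the sets, a block with fresh words is neutral and independent of the other blocks, because its letters are independent and centered. Under $P_0$, block $0$ is neutral too, since its offset has mean $a(1-p)-tap=0$. Fresh choices are independent across distinct inputs. Hence $P_0$ is exactly the null law.

Write $\Gamma(P,Q)=\sum_yP(y)^2/Q(y)$. Fix $i\ge1$ and a node $u$ of depth $i-1$, and condition on the tree down to that depth. For a child $z$ of $u$, let $P_z$ be the observation law with fresh choices below $z$. Put $Q=\mathbb E_zP_z$, where the expectation is over the child's set and words. The children are independent and identically distributed, so Cauchy–Schwarz gives
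$$\mathbb E\operatorname{TV}\Big(\frac1{M_i}\sum_zP_z,\;Q\Big)\le\frac12\sqrt{\frac{\mathbb E_z\Gamma(P_z,Q)}{M_i}}.\tag{1}$$
The quantity $\mathbb E_z\Gamma(P_z,Q)$ is a product over the inputs. An input outside $A_u$ contributes the factor $1$.

**Claim A.1.** *An input $x\in A_u$ contributes at most $1+2p(s_{i-1}+\chi_i)$.*

Let $\pi_\beta$ be the law of a random sign with mean $\beta$. A direct calculation gives
$$\sum_y\frac{\pi_{\beta_1}(y)\pi_{\beta_2}(y)}{\pi_\beta(y)}=1+\frac{(\beta_1-\beta)(\beta_2-\beta)}{1-\beta^2}.\tag{2}$$
By (C1), all the denominators we need are at least $3/4$. All letters have absolute value at most $3$.

Only blocks $i-1$ and $i$ depend on $z$. Let $R_{\rm out}$ and $R_{\rm in}$ be the laws of block $i-1$ when $x\notin A_z$ and when $x\in A_z$. Their means differ by at most $3\gamma/p$ in each entry. By (2) and (C2), $\Gamma$ between these laws, in either order, is at most
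$$(1+12\gamma^2/p^2)^{r_{i-1}}\le1+s_{i-1}.$$
Under $Q$, block $i-1$ has law $\bar R=(1-p)R_{\rm out}+pR_{\rm in}$, and block $i$ is independently neutral. Convexity of $\Gamma$ in its second argument yields
$$\Gamma(R_{\rm out},\bar R)\le1+ps_{i-1},\qquad \Gamma(R_{\rm in},\bar R)\le1+s_{i-1}.$$

If $x\notin A_z$, block $i$ is neutral under $P_z$. If $x\in A_z$, we show that its expected $\Gamma$ against the neutral law is at most $1+\chi_i$.

For $i=\ell$, identity (2) gives the bound $(1+12\gamma^2)^{r_\ell}\le1+s_\ell$.

For $i<\ell$, the offsets are $\sigma\zeta_z(x)$, where the fresh variable $\sigma$ equals $1$ with probability $1-p$ and $-t$ otherwise. Let $\sigma'$ be an independent copy of $\sigma$, and let $\nu\le 9$ be the second moment of a letter. By (2), the expected $\Gamma$ equals $\mathbb E(1+\xi/r_i)^{r_i}$, where
$$\xi=\frac{\sigma\sigma'\,r_i\gamma^2\nu}{1-\gamma^2\mu^2}.$$
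We have $\mathbb E\xi=0$ and $|\xi|\le s_i\le1$. So the expectation is at most $\mathbb Ee^\xi\le1+s_i^2$.

The total factor is therefore at most
$$(1-p)(1+ps_{i-1})+p(1+s_{i-1})(1+\chi_i)\le1+2p(s_{i-1}+\chi_i),$$
which proves the claim.

Each input lies in $A_u$ independently with probability $p^{i-1}$. Averaging over $A_u$ and using (C3),
$$\mathbb E\,\Gamma(P_z,Q)\le\big(1+2p^i(s_{i-1}+\chi_i)\big)^m\le e^{\theta r_i/16}.$$
Now apply (1), Jensen's inequality, and convexity of total variation over $u$. Since $M_i\ge\frac12e^{\theta r_i/8}$,
$$\mathbb E\operatorname{TV}(P_i,P_{i-1})\le e^{-\theta r_i/32}\le\frac1{100\ell}.$$

Uniform inputs fail to be distinct with probability at most $1/200$. The distance in the lemma thus has expectation at most $0.015$ over the tree, and it exceeds $1/10$ with probability at most $0.15$. Some tree therefore has both required properties. ∎

**Detailed proof of Theorem 3.2.**

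*The class.* Take a tree from Lemma 3.1. Identify $d$ disjoint copies of $X$, and one further input $x_\perp$, with distinct configurations. On each copy, independently allow the null system or $h_u$ for any node $u$. All other outputs are fixed to $+1$ and have margin $\gamma$. We check below that this fits on $n$ vertices.

*Noise-free complexity.* By (C1), the $-1$ entries of $h_u(x)$ are exactly the letters $a$ in block $i(x)$. By decodability, $h_u(x)$ differs from the null output and, together with $x$, identifies the ancestor $u_{i(x)}$.

On each copy, the learner uses the system of the deepest node identified by a sample, or the null system if there is none. It errs only if the test input is strictly deeper than every training input in its copy. Among $s+1$ inputs, at most one per copy is strictly deepest. By exchangeability, the expected error is at most $d/(s+1)$.

*Noisy complexity.* Let $\mathcal D$ spread mass $16\epsilon$ uniformly over the copies and put the rest on $x_\perp$. Independently for each copy, choose the null system with probability $1/2$ and a uniform leaf otherwise. Use the noise of Section 3.1.

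Suppose the learner has at most $dm/(160\epsilon)$ samples. By Markov's inequality, a given copy receives more than $m$ of them with probability at most $1/10$. Hence the laws of the entire training set, conditional on that copy being null or non-null, are within total variation distance $1/5$.

At each input of the copy, a correct prediction distinguishes these two cases. So the prediction is wrong with probability at least $2/5$. The fraction of wrongly predicted inputs over all copies therefore exceeds $1/16$ with probability at least $2/5-1/16>1/3$. In that event the error exceeds $\epsilon$. Thus
$$\text{more than }\frac{dm}{160\epsilon}\text{ samples are necessary.}\tag{3}$$

It remains to choose parameters. Since $\gamma\ge1/n$, we have $1/\gamma\le N\le\gamma^{-2}$. In particular, $N$ is large when $\gamma_0$ is small.

*Part 1.* Take
$$\ell=1,\quad \mu=1,\quad \theta=\tfrac12,\quad r_1=\lfloor N/100\rfloor,\quad p=r_1^{-1/2},\quad m=\Big\lfloor\frac{\sqrt{r_1}}{3456\,\gamma^2}\Big\rfloor.$$
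The positive means are $\gamma$, $3\gamma$ and $(1+2t)\gamma\le2\gamma\sqrt{r_1}\le1/5$, which gives (C1). We have $s_0=s_1=27\gamma^2r_1\le0.27$, which gives (C2). The left side of (C3) is $1728\,m\gamma^2\sqrt{r_1}\le r_1/2$. Finally, $\ln m=O(\ln N)$ gives (C4). Now apply (3).

*Part 2.* Fix an integer $\ell_0$ with $\kappa^{\ell_0}\ge6$, and let $c_0=10^{-5}\kappa^{-5}$. Take
$$\ell=\Big\lfloor\sqrt{\frac{2\ln N}{\ln\kappa}}\Big\rfloor-\ell_0,\qquad \theta=\frac1\ell,\qquad \mu=1+2K\theta,\qquad p=\frac{1+K\theta}{\kappa},$$
$$r_i=\lceil2\kappa^{\ell-i}\rceil\, r_{i-1},\qquad m=\lfloor c_0\theta p^{-\ell}\gamma^{-2}\rfloor .$$
We may assume that $\ell$ is large in terms of $K$, so that $p<1$ and $\mu\le2$.

Here $t=(K-\mu)/a$. The positive means, divided by $\gamma$, are $\mu$, $\mu+b$, $\mu+ta=K$ and $\mu-tb$. Since $tb\le2K\theta$ and $b=O(\theta)$, all of them lie in $[1,K]$. So the noise is $K$-bounded and (C1) holds.

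Since $N\ge\kappa^{(\ell+\ell_0)^2/2}$, we have
$$r_\ell\le3^\ell\kappa^{\ell(\ell-1)/2}\le2^{-\ell}N.$$
Together with $1/p\le\kappa$, this gives (C2).

Next, $mp^i\le c_0\theta\kappa^{\ell-i}\gamma^{-2}$. It follows that
$$mp^is_{i-1}\le27c_0\kappa^2\theta r_i,\qquad mp^\ell s_\ell\le27c_0\theta r_\ell,$$
and, for $i<\ell$,
$$mp^is_i^2\le729c_0\kappa^5\theta r_i\cdot\gamma^2r_{i+1}\le729c_0\kappa^5\theta r_i.$$
These bounds give (C3). Condition (C4) holds because $r_1\ge\kappa^{\ell-1}$, whereas $\ln m=O_K(\ell^2)$.

Finally, $p^{-\ell}\ge e^{-K}\kappa^\ell$. Hence $m=\Omega_K\big(\Phi_K(N)/(\gamma^2\sqrt{\ln N})\big)$, and (3) applies.

*Size.* In both parts, $1+\sum_ir_i\le N$ and $|X|\le\gamma^{-6}\le n^6$ for small $\gamma_0$. So the outputs fit on $n$ vertices, and $d|X|+1\le2^n$.

*Threshold realization.* For each input $x$ in each copy, create a star with $\sum_ir_i$ leaves. This uses at most $d\gamma^{-8}$ vertices. Add isolated vertices to reach $n$. Give every center and isolated vertex the threshold $\deg_v+1$, so that it never becomes active. Give a leaf threshold $1$ if the corresponding output entry at $x$ is $+1$, and threshold $2$ otherwise.

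Represent $x$ by the configuration in which only its center is active, and $x_\perp$ by the all-inactive configuration. Set all false-positive rates to $(1-\gamma)/2$, which matches the only negative mean, $-\gamma$. Each leaf can become active on only one configuration in the support of $\mathcal D$. Its false-negative rate can therefore be chosen to give its prescribed positive mean. Observations outside the selected star carry no information about the target. So (3) still holds.

The noise-free bound must now hold for distributions on arbitrary configurations. A configuration reveals the outputs at all inputs whose centers are active. Define its depth in a copy as the largest depth of these inputs, or $-1$ if there are none. The same learner errs only when the test configuration is strictly deepest in some copy. The bound $d/(s+1)$ follows as before. ∎

### A.2 Proof of Lemma 4.1

For (a), the number of predictors is at most $1+\big(q(n+1)^{\lfloor r\rfloor}\big)^k$.

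For (b), let $J$ be the set of indices in question. If $J$ is empty, use the default predictor. Otherwise, for every distribution on $J$, some $3d$-tuple from $J$, labeled by $h$, gives the noise-free learner error at most $1/3$. By the minimax theorem, there is a distribution on tuples under which each $j\in J$ is mispredicted with probability at most $1/3$.

Draw $\lceil18\ln(2q)\rceil$ independent tuples from this distribution. By Hoeffding's inequality, a given $j$ lacks a correct strict majority with probability at most $1/(2q)$. So some draw is correct on all of $J$, and its vote lies in both families.

For (c), fix one of the at most $e^{kL}$ index sequences, counting the default predictor as the empty sequence. Condition on the inputs it uses. This fixes $f$ and leaves at least $q/2$ independent inputs. Suppose $P=\mathcal D(G\cap\{f\ne h^*\})\ge32kL/q$. By the Chernoff bound, $e_f<qP/4$ has probability at most $e^{-qP/16}\le e^{-2kL}$. A union bound completes the proof. ∎

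### A.3 Proof of Theorem 4.2

In this proof and the next, $\tilde O$ hides powers of $L$. Each favorable event below fails with probability $O(e^{-L})$. There are $O(L^2)$ such events, so for large $C_0$ all of them hold with probability at least $1-\delta$.

For Steps 1–3, condition on the inputs. The variables $y_{j,v}h^*(x_j)_v$ are then independent signs with means at least $\gamma$. By Hoeffding's inequality, a sum of $w$ of them is nonpositive with probability at most $e^{-\gamma^2w/2}$.

*Step 1.* If $\rho=n$, there are no far samples, and we set $B_1=0$. Otherwise put $B_0=\lceil16kL/\gamma^2\rceil$ and $B_1=B_0\lceil\log_2n\rceil$.

Fix a scale $r=2^i\rho<n$ and a predictor $f\in\mathcal F_{2r}(h^*)$. The probability that at least $B_0$ samples satisfy both $\lambda_j(h^*,f)>r$ and $Z_j(h^*,f)\le0$ is at most
$$\big(qe^{-\gamma^2r/2}\big)^{B_0}\le e^{-\gamma^2rB_0/4}\le e^{-4krL}.$$
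Take a union bound over $f$ and $r$. By Lemma 4.1(b), every $h\in\mathcal H$ agrees with some such $f$ on its samples with $r<\lambda_j(h^*,h)\le2r$. Summing over the scales gives $h^*\in\mathcal H_1$.

By antisymmetry, any two members of $\mathcal H_1$ have at most $2B_1$ far samples. Also $B_1=\tilde O(dN)$, since $B_1>0$ forces $N=\gamma^{-2}$.

*Step 2.* Put $B_2=2L(k\rho+2B_1+1)/\gamma^2$. Consider pairs $(f,J)$, where $f\in\mathcal F_\rho(h^*)$ and $J\subseteq[q]$ omits at most $2B_1$ indices. There are at most $e^{L(k\rho+2B_1)}$ such pairs. By a union bound, every pair with $\sum_J\lambda_j(h^*,f)>B_2$ has $\sum_JZ_j(h^*,f)>0$.

Each $h\in\mathcal H_1$ agrees with some such $f$ on its set $J$ of near samples. Hence $h^*\in\mathcal H_2$. By antisymmetry, every $h\in\mathcal H_2$ then satisfies
$$\sum_j\min\{\lambda_j(h^*,h),\rho\}\le B:=B_2+2\rho B_1=\tilde O(dN/\gamma^2).\tag{4}$$

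*Step 3.* For a predictor $f$, let $W(f)$ be the set of pairs $(j,v_j)$ that appear in $T(h^*,f)$. Thus $|W(f)|$ is the number of samples on which $f$ is wrong. Let $Y(f)$ be the sum over $W(f)$ of the centered variables
$$y_{j,v}h^*(x_j)_v-\mathbb E\,[y_{j,v}h^*(x_j)_v].$$

Put $I=\lceil\log_2\rho\rceil$ and $t_i=\min\{2^i,\rho\}$ for $0\le i\le I$. Given $h\in\mathcal H_2$, choose $f_i\in\mathcal F_{t_i}(h^*)$ by Lemma 4.1(b), and set $f_{-1}=h^*$. By (4), we have $|W(h)|\le B$, and $f_i$ differs from $h$ on at most $B/t_i$ samples. Each such sample contributes at most two elements to $W(f_i)\triangle W(h)$. Therefore
$$|W(f_i)\triangle W(f_{i-1})|\le6B/t_i.\tag{5}$$

At level $i$, at most $e^{2kt_iL}$ pairs of cover elements satisfy (5), and this collection does not depend on the noise. For each pair, Hoeffding's inequality gives
$$\Pr\big[\,|Y(f_i)-Y(f_{i-1})|>\sqrt{48kBL}\,\big]\le2e^{-4kt_iL}.$$
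Moreover, $h$ and $f_I$ differ only on the at most $2B_1$ far samples, so $|Y(h)-Y(f_I)|\le8B_1$. A union bound shows that, simultaneously for all $h\in\mathcal H_2$,
$$|Y(h)|\le B_3:=(I+1)\sqrt{48kBL}+8B_1=\tilde O(d\sqrt N/\gamma).$$
The last equality uses $N\le\sqrt N/\gamma$.

Consequently $T(h^*,h)\ge\gamma|W(h)|-B_3$ for all $h\in\mathcal H_2$, so $h^*$ is a valid choice in Step 3. Any valid choice $\hat h$ satisfies $T(h^*,\hat h)\le B_3$. Hence
$$|W(\hat h)|\le W_0:=2B_3/\gamma=\tilde O(d\sqrt N/\gamma^2).$$

*Step 4.* By Lemma 4.1(b) and (c), some $f^*\in\mathcal F_0(\hat h)$ has error $O((W_0+kL)/q)$. On the second batch, $\hat h'$ makes at most $W_0$ mistakes. So the returned predictor makes at most $2W_0$ more mistakes there than $f^*$ does.

The at most $e^{kL}$ candidates are independent of the second batch. By Chernoff bounds, each candidate's mistake count is within a factor two of its expectation, up to an additive $O(kL)$. The returned predictor therefore has error
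$$O\Big(\frac{W_0+kL}{q}\Big)=\tilde O\Big(\frac{d\sqrt N}{q\gamma^2}\Big).$$
Solving for $q$ proves the theorem. ∎

### A.4 Proof of Theorem 4.3

Constants may depend on an upper bound on $K$. We choose $c$ small, and then $C_1$ and $C$ large. We maintain the following invariant at the start of stage $i$, where $\alpha=\alpha_i$:
$$|\mathcal F|\le e^{krL},\quad\text{and some } f^*\in\mathcal F \text{ has } \mathcal D(U\cap\{f^*\ne h^*\})\le\alpha.\tag{6}$$
Initially, $\hat h$ is within distance $\rho$ of $h^*$ on all but $2B_1$ samples. Lemma 4.1 then gives (6), because $O((B_1+kL)/q)\le\alpha_0$.

*Estimates.* Let $\phi_{f,f'}(x)\in[-K,K]$ be the conditional mean of the score given $x$, and put $I(S,f,f')=\int_S\phi_{f,f'}\,d\mathcal D$.

**Claim A.2.** *In each batch of a Select or Filter step, with probability $1-O(e^{-L})$, all the estimates $\hat P(S)$ and $\hat I(S,f,f')$ are within $\omega(\mathcal D(S)+\alpha)$ of $\mathcal D(S)$ and $I(S,f,f')$, respectively.*

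There are at most $e^{2krL}$ queries. They are fixed before the batch is drawn, and each has $S\subseteq D_s(f,f')$ for $s=\omega r'$. Put
$$u=4krL,\qquad V=\frac{5Lu}{q\gamma^2s}.$$
Since $s\le4L/\gamma^2$, we have $u/q\le V$.

The following bounds fail with probability $O(e^{-u})$ per query. By Bernstein's inequality, the empirical means of $1_S$ and $1_S\phi_{f,f'}$ deviate from their expectations by $O(\sqrt{\mathcal D(S)V}+V)$. Given the inputs, each score is $1/\gamma$ times an average of more than $s$ independent signs. So by Hoeffding's inequality, the noise changes $\hat I$ by at most $\sqrt{2\hat P(S)V}$.

The total deviation is at most $\omega\mathcal D(S)+O(V/\omega)$. Since $V=40kL^2\kappa^i/(q\gamma^2\omega)$ and $\alpha\ge\kappa^i\alpha_0$, the last term is at most $\omega\alpha$ for large $C$. A union bound proves the claim.

*Select.* Wherever $f^*=h^*\ne f$, we have $\phi_{f^*,f}\ge1$. For $S=U\cap D_s(f^*,f)$, the invariant and the claim give
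$$\hat I(S,f^*,f)\ge(1-\omega)\mathcal D(S)-(K+2)\alpha .$$
So $f^*$ is a valid choice. For any valid $g$, antisymmetry gives $\mathcal D(U\cap D_s(g,f^*))\le4(K+2)\alpha$. Therefore the set $E=U\cap D_s(g,h^*)$, taken before filtering, has mass at most $(4K+9)\alpha$.

*Filtering removes little.* For $S=U\cap D_{r'}(g,f)$, put $\Delta=\mathcal D(S)-I(S,g,f)$. If $S$ is removed, Claim A.2 gives
$$\Delta>(K+2)\,\omega\,(\mathcal D(S)+\alpha).$$
On $S\setminus E$, the predictor $g$ is wrong at no more than an $\omega$ fraction of the vertices where it differs from $f$. So $\phi_{g,f}\ge1-(K+1)\omega$ there. It follows that
$$\Delta\le(K+1)\,\omega\,\mathcal D(S)+(K+1)\,\mathcal D(S\cap E).$$
Combining the two bounds,
$$\mathcal D(S\cap E)\ge\frac{\omega(\mathcal D(S)+\alpha)}{K+1}.$$
The removed sets are disjoint. Hence a stage makes $O(1/\omega)$ removals, of total mass $O(\alpha/\omega)$.

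*The remaining error grows by about $\kappa$.* When filtering stops, take $f=f^*$ and $S=U\cap D_{r'}(g,f^*)$. Claim A.2 gives
$$\Delta\le(4K+18)\,\omega\,(\mathcal D(S)+\alpha).$$
Let $\beta=\mathcal D(S\cap\{f^*\ne h^*\})\le\alpha$. On $S$, we have $\phi_{g,f^*}\le-1$ wherever $f^*=h^*$, and $\phi_{g,f^*}\le K$ elsewhere. Thus
$$\Delta\ge2(\mathcal D(S)-\beta)-(K-1)\beta=2(\mathcal D(S)-\kappa\beta).$$
For small $c$, these inequalities give $\mathcal D(S)\le\kappa\beta+O(\omega\alpha)$. Every point of $U\cap D_{r'}(g,h^*)$ lies in $S$ or is an error of $f^*$. Therefore
$$\mathcal D(U\cap D_{r'}(g,h^*))\le\mathcal D(S)+\alpha-\beta\le(\kappa+O(\omega))\,\alpha.\tag{7}$$

*Rebuild.* Apply Lemma 4.1 with $G$ equal to the complement of $D_{r'}(g,h^*)$. Some member of the new cover errs on mass $O(kL/q)\le\omega\alpha$ within $G$. Together with (7), this restores (6) with $\alpha_{i+1}$.

*Termination.* Let $i$ be the last stage. It was entered with $r\ge1$, so
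$$2^i\kappa^{i(i-1)/2}\le\rho.$$
Hence $i\le\log_2n$ and $\kappa^{i-1}\le\Phi_K(\rho)$. Since $\rho\le4LN$,
$$\Phi_K(\rho)\le\Phi_K(N)\,\Phi_K(4L)\le4\kappa L\,\Phi_K(N).$$
Also $(1+C_1\omega)^{i+1}=O(1)$, because $i=O(L)$.

In the last stage $r'<1$, so (7) bounds the error of $g$ on $U$. Counting every removed configuration as an error, the total error is
$$O(L^2\alpha_{i+1})=\tilde O\Big(\frac{d\,\Phi_K(N)}{q\gamma^2}\Big).$$
The algorithm uses $O(L^2)$ batches, and we stop it if this budget is exceeded. Solving for $q$ proves the theorem. ∎

### A.5 Proof of Theorem 4.4

Part 2 follows from Theorem 4.2, using $\sqrt N\le1/\gamma$, and from the threshold version of Theorem 3.2(1).

For part 1, we estimate the margins $\gamma_v=1-2\eta_v$ and then equalize them. Let $\vartheta=1/(2+\ln n)$, and let $f_{v,\tau}(x)$ be the next state of $v$ under threshold $\tau$. Under vertex noise,
$$\mathbb E[y_vf_{v,\tau}(x)]=\gamma_v\,\mathbb E[h^*(x)_vf_{v,\tau}(x)].$$
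The maximum of this quantity over $\tau$ is exactly $\gamma_v$.

There are at most $n(n+1)$ pairs $(v,\tau)$. So $O(\ln(2n/\delta)/(\vartheta\gamma)^2)$ samples estimate all these correlations within $\vartheta\gamma$, with probability at least $1-\delta/2$. Taking maxima gives estimates $\hat\gamma_v\in[(1-\vartheta)\gamma_v,(1+\vartheta)\gamma_v]$.

In every later sample, multiply $y_v$ by an independent sign with mean $\gamma/(2\hat\gamma_v)\le1$. The new margins lie in $[\gamma',K\gamma']$, where
$$\gamma'=\frac{\gamma}{2+2\vartheta},\qquad K=\frac{1+\vartheta}{1-\vartheta}\le3.$$
Here $\ln\kappa=-\ln(1-\vartheta)\le2\vartheta$, so $\Phi_K(n)\le e^2$. Theorem 4.3 now gives the bound $\tilde O(d/(\epsilon\gamma^2))$. ∎
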